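# Generalization Properties of Write-Once Learning Algorithms: A Log-Determinant Law for Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly stochastic learning algorithm draws a random feature, gives it a coefficient, and afterwards changes that coefficient only by predetermined factors. We ask how much accuracy is lost through this commitment alone. We show that, with an optimized sampling law, $T$ such *write-once* features have the approximation power of ridge regression with a reweighted kernel of log-determinant $T$, up to lower-order terms. Consequently, expected squared error $\epsilon$ on an ellipsoid with squared semi-axes $s_i$ takes $(1+o(1))\sum_i\ln_+(s_i/\epsilon)$ features, and no feature law needs fewer. For a fixed law, $O(m^2\ln(m/\tau))$ write-once features match, within a factor of two, $m$ features fitted jointly with ridge penalty $\tau$, and this order cannot be improved. We also give a data-driven write-once algorithm that attains the optimal learning rate under standard conditions.

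## 1 Introduction

Nonparametric regression seeks a predictor of a real output from independent input-output pairs. Kernel methods search for it in a reproducing kernel Hilbert space (RKHS), and random features [8] replace that space by the span of finitely many random functions.

The doubly stochastic algorithm of Dai et al. [4] builds this span gradually. Each iteration draws a new feature and computes a single new coefficient. Lin and Rosasco [7] bounded its excess risk for the square loss by $O(T^{-2\zeta/(2\zeta+\gamma+1)}\ln T)$, where $\zeta$ measures regularity and $\gamma$ capacity.

One may try to improve the algorithm with larger data batches, preconditioned coefficients, momentum or averaging. These changes leave one property intact: each coefficient is decided before the later features are seen. What does this property cost, even when data and computation are unlimited? We know of no earlier answer.

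In this paper we answer the question in three parts. First, when the sampling law can be chosen, the number of features is a log-determinant. On the usual regularity classes it is asymptotic to twice the volume estimate of the metric entropy. For a Gaussian kernel with Gaussian inputs in dimension $d$, the best error is therefore $\exp(-\Theta(T^{1/(d+1)}))$, while joint fitting reaches $\exp(-\Theta(T^{1/d}))$. Secondly, when the law is fixed, the worst-case price is a squaring of the number of features, times a logarithm. Thirdly, under a standard polynomial capacity condition, write-once algorithms converge faster than the Monte Carlo rate $1/T$, and an empirical version learns at the optimal rate.

The proofs start from an exact error decomposition given by a Riccati recursion. The lower bound restarts this recursion in a metric where no direction is sampled often, and shows that this property persists. The upper bound selects the sampling law as a fixed point.

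Section 2 describes the setting. Section 3 states and discusses the results, which are proved in Sections 4 to 7 and the appendix.

## 2 Learning Setting and Write-Once Learning Algorithms

Let $\rho$ be a Borel probability measure on $X\times\mathbb R$, where $X\subseteq\mathbb R^d$ is closed and $\int y^2d\rho<\infty$. Let $\mathcal L^2_\rho$ be the space of square-integrable functions for the input marginal, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_\rho$. The risk $\mathcal E(f)=\int(f(x)-y)^2d\rho$ and the regression function $f_\rho$ satisfy $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

A *feature law* is a measurable family $(\phi_v)_{v\in V}$ in $\mathcal L^2_\rho$ together with a probability measure $\mu$ on $V$. Its kernel and integral operator are
$$K(x,x')=\int\phi_v(x)\phi_v(x')\,d\mu(v),\qquad L_K=\int\phi_v\otimes\phi_v\,d\mu(v).$$
Let $v_1,v_2,\dots$ be i.i.d. with law $\mu$. A *write-once algorithm* is an iteration
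$$f_1=0,\qquad f_{t+1}=f_t+a_t\phi_{v_t},\qquad t=1,\dots,T,$$
in which $a_t$ is a measurable function of $v_1,\dots,v_t$ and of side information independent of the features. The side information may contain any amount of data. The function may depend on $T$, $\mu$ and even $\rho$.

**Example 2.1.** The algorithm of [4, 7] is
$$h_1=0,\qquad h_{t+1}=(1-\eta_t\lambda)h_t-\eta_t(h_t(x_t)-y_t)\phi_{v_t}(x_t)\phi_{v_t}.$$
Its output is that of the write-once algorithm with
$$a_t=\eta_t(y_t-h_t(x_t))\phi_{v_t}(x_t)\prod_{j=t+1}^T(1-\eta_j\lambda).$$
Other losses, data batches, and momentum or averaging with deterministic weights are covered in the same way.

For a target $f\in\mathcal L^2_\rho$ and a penalty $\tau\ge0$, the optimal write-once error is
$$\mathcal W_{T,\tau}(f)=\inf\mathbb E\Big[\|f_{T+1}-f\|_\rho^2+\tau\sum_{t=1}^Ta_t^2\Big],\qquad \mathcal W_T=\mathcal W_{T,0},$$
where the infimum is over all write-once algorithms. Thus $\mathcal W_T(f_\rho)$ bounds the expected excess risk of each of them from below. A superscript $\nu$ means that the features are drawn from $\nu$ instead of $\mu$. The corresponding error of $m$ jointly fitted features is
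$$\mathcal R_{m,\tau}(f)=\mathbb E\min_{a\in\mathbb R^m}\Big\{\Big\|f-\sum_{j=1}^ma_j\phi_{v_j}\Big\|_\rho^2+\tau|a|^2\Big\}.$$

For a bounded positive operator $P$, put
$$q_P(v)=\tau+\langle\phi_v,P\phi_v\rangle,\qquad \Phi_\tau(P)=P-\mathbb E_v\frac{P\phi_v\otimes P\phi_v}{q_P(v)},$$
with $0/0=0$. Let $P_0=I$ and $P_{t+1}=\Phi_\tau(P_t)$. Section 4 shows that an optimal write-once algorithm takes $a_t=a_t^*$, where
$$a_t^*=\frac{\langle\phi_{v_t},P_{T-t}(f-f_t)\rangle}{q_{P_{T-t}}(v_t)}.\tag{2.1}$$
This is a line search in a metric that discounts the directions which later features can still correct.

**Notation.** We write $\ln_+x=\max(\ln x,0)$, $\|r\|_P^2=\langle r,Pr\rangle$, and $\preceq$ for the order of self-adjoint operators. A positive trace-class operator $A$ has eigenvalues $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and
$$\mathcal D(A)=\ln\det(I+A)=\sum_i\ln(1+\sigma_i(A)).$$
We abbreviate $\sigma_i(L_K)$ to $\sigma_i$. A *weight* is a $\mu$-integrable function $w\ge0$, and $L_w=\int w(v)\,\phi_v\otimes\phi_v\,d\mu(v)$.

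## 3 Generalization Properties for Write-Once Learning Algorithms

### 3.1 Assumptions

**Assumption 1.** $\|\phi_v\|_\rho\le\kappa$ for all $v\in V$.

For $\tau=0$ this is no restriction, since normalizing the nonzero features leaves $\mathcal W_T$ unchanged.

**Assumption 2.** For some $\zeta,R>0$, $f_\rho$ belongs to $\mathcal B_{\zeta,R}=\{L_K^\zeta g:\|g\|_\rho\le R\}$.

This is the regularity condition of [7]. The set $\mathcal B_{1/2,1}$ is the unit ball of the RKHS of $K$.

**Assumption 3.** For some $\alpha\in(0,1]$ and $c_\alpha\ge1$,
$$\langle\phi_v,(I+uL_K)^{-1}\phi_v\rangle\le c_\alpha(1+u)^{\alpha-1}\qquad\text{for all }v\in V,\ u\ge0.$$

Up to constants, this is the compatibility condition of Rudi and Rosasco [10]. Assumption 1 implies it with $\alpha=1$. For uniform translates of one function on a torus with uniform inputs, the left-hand side equals $\operatorname{tr}(L_K(I+uL_K)^{-1})$. In that case one can take $\alpha=\gamma$ if $\sigma_i\asymp i^{-1/\gamma}$ with $\gamma<1$.

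### 3.2 Main Results

The operator $L_w$ is the integral operator of a reweighted kernel $K_w$, and
$$\langle f,(I+L_w)^{-1}f\rangle=\min_h\big\{\|f-h\|_\rho^2+\|h\|_{K_w}^2\big\}$$
is the value of population ridge regression with that kernel. Our first two theorems compare write-once algorithms with this value.

**Theorem 3.1.** *Under Assumption 1, let $\tau>0$, and let $T\ge1$ and $k\ge2$ be integers. There is a weight $w\le2(T+k)/\tau$ such that*
$$\mathcal W_{T,\tau}(f)\ge\langle f,(I+L_w)^{-1}f\rangle\qquad\text{for all }f\in\mathcal L^2_\rho,$$
*and*
$$\sum_{i>2k}\ln(1+\sigma_i(L_w))\le\Big(1+\frac6k\Big)T+4k.\tag{3.1}$$

The terms omitted from (3.1) sum to at most $2k\ln(1+2(T+k)\kappa^2/\tau)$. If $\ln_+(1/\tau)=o(T)$, letting $k$ grow slowly gives $\mathcal D(L_w)\le(1+o(1))T$. Conversely, every such kernel can be matched by resampling the same features.

**Theorem 3.2.** *Under Assumption 1, let $w$ be a weight and let $N$ be a Poisson variable with mean $\mathcal D(L_w)$. For every $T$ and every $C>1/\Pr(N\le T)$, there is a finitely supported probability measure $\nu$ on $V$ such that*
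$$\mathcal W_T^\nu(f)\le C\,\langle f,(I+L_w)^{-1}f\rangle\qquad\text{for all }f\in\mathcal L^2_\rho.$$

As $D=\mathcal D(L_w)\to\infty$, Chebyshev's inequality allows $C=1+o(1)$ once $T\ge D+D^{2/3}$.

The bound (3.1) does not involve $\tau$. This yields an exact asymptotic count with no restriction on the coefficients or the features.

**Corollary 3.3.** *Let $L_K$ have infinite rank, and put*
$$s_i=R^2\sigma_i^{2\zeta},\qquad H(\epsilon)=\sum_i\ln_+(s_i/\epsilon).$$
*For $0<\epsilon<s_1$, let $T_*(\epsilon)$ be the least $T$ for which some feature law, possibly unrelated to $K$, satisfies $\sup_{f\in\mathcal B_{\zeta,R}}\mathcal W_T(f)\le\epsilon$. Then for every integer $k\ge2$,*
$$\frac{k}{k+6}\Big(\sum_{i>2k}\ln_+\frac{s_i}\epsilon-4k\Big)\le T_*(\epsilon)\le\lceil H(\epsilon)\rceil.$$
*In particular, $T_*(\epsilon)/H(\epsilon)\to1$ as $\epsilon\to0$.*

The quantity $H(\epsilon)/2$ is the volume lower bound for the logarithm of the covering number of $\mathcal B_{\zeta,R}$ at radius $\sqrt\epsilon$. In this sense, an irrevocable real coefficient on an i.i.d. feature is worth half a nat, although its precision is unlimited.

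If $\sigma_i\sim ci^{-1/\gamma}$ and $p=2\zeta/\gamma$, then $H(\epsilon)\sim p\,\#\{i:s_i>\epsilon\}$. The best error with $T$ features is then $(p^p+o(1))R^2\sigma_T^{2\zeta}$. For faster decay, the rate itself changes.

**Corollary 3.4.** *Under Assumption 1, suppose that $\ln(1/\sigma_i)\sim ci^{1/d}$ with $c>0$. Then*
$$\inf_\nu\sup_{f\in\mathcal B_{1/2,1}}\mathcal W_T^\nu(f)=\exp\Big\{-(1+o(1))\big((d+1)c^dT\big)^{1/(d+1)}\Big\}.$$
*This holds whether the infimum is over probability measures on $V$ or over all feature laws.*

The corollary covers random Fourier features for a Gaussian kernel with Gaussian inputs; see [9, Section 4.3.1] for the spectrum. In contrast, $T$ i.i.d. uniform points on the unit sphere of the leading $T$-dimensional eigenspace span it almost surely. Fitting them jointly gives error at most $\sigma_{T+1}=\exp\{-(c+o(1))T^{1/d}\}$.

We next keep the feature law fixed and compare the two ways of fitting, target by target.

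**Theorem 3.5.** *Let $m\ge1$ be an integer and let $\tau>0$.*

*a) Under Assumption 1, if $T\ge1+(8m^2+1)\ln_+(8m^2\kappa^2/\tau)$, then*
$$\mathcal W_T(f)\le2\,\mathcal R_{m,\tau}(f)\qquad\text{for all }f\in\mathcal L^2_\rho.$$

*b) Let $m\ge12$, $\tau\le m^{-2}$ and $\dim\mathcal L^2_\rho=\infty$. There are a feature law with $\kappa^2\le2$ and a unit vector $f$ such that $\mathcal R_{m,\tau}(f)\le1/8$, while*
$$\mathcal W_T(f)\ge\frac78\qquad\text{for all }T\le\frac{m^2}{300}\ln\frac1{m^2\tau}.$$

For $\tau\le m^{-3}$ and $\kappa^2=2$, the worst-case price is therefore $\Theta(m^2\ln(1/\tau))$ features. Assumption 3 gives explicit rates without resampling.

**Theorem 3.6.** *Under Assumptions 1, 2 and 3 with $\zeta\le1/2$, for all $\tau\ge0$,*
$$\mathcal W_{T,\tau}(f_\rho)\le R^2\max\Big\{\Big(\frac{4c_\alpha}{\alpha T}\Big)^{1/\alpha},\frac{2\tau}T\Big\}^{2\zeta}.$$

By Corollary 3.3, the order $T^{-2\zeta/\alpha}$ is optimal when $\sigma_i\asymp i^{-1/\alpha}$.

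The upper bounds so far use knowledge of $\rho$. Now let $(x_i,y_i)_{i=1}^n$ be an i.i.d. sample. The *empirical write-once algorithm* applies (2.1) in $\mathbb R^n$, with norm $\|r\|_n^2=\frac1n\sum_ir_i^2$, features $(\phi_v(x_i))_i$ and target $(y_i)_i$. It returns the function $f_{T+1}=\sum_ta_t\phi_{v_t}$.

**Theorem 3.7.** *Suppose that $|y|\le M$ almost surely and $|\phi_v(x)|\le\kappa$ for all $v,x$. Let $n\ge300$, $T<n$ and $\tau=12\kappa^2T(\ln n)/n$. There is an event $\Omega$ of probability at least $1-1/n$ such that the empirical write-once algorithm satisfies*
$$\mathbb E\big[\mathbf 1_\Omega\|f_{T+1}-f_\rho\|_\rho^2\big]\le4\,\mathcal W_{T,\tau}(f_\rho)+\frac{M^2(8T+8+48\ln n)}n.$$

Clipping the output to $[-M,M]$ removes the indicator at an extra cost of $4M^2/n$. If Theorem 3.6 applies and $2\zeta+\alpha>1$, then $T=\lceil n^{\alpha/(2\zeta+\alpha)}\rceil$ makes the bound $O(n^{-2\zeta/(2\zeta+\alpha)})$. For $\zeta=1/2$ and $\sigma_i\asymp i^{-1/\alpha}$, this is the minimax rate of [3], with no logarithm in the rate or in the number of features.

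**Discussions.** The closest approximation result we know is due to Griebel and Oswald [6]. For one-dimensional subspaces, their scheme combines deterministic shrinkage with a line search, so it is write-once. They prove an expected squared error of order $1/T$. Theorem 3.6 improves this to $T^{-1/\alpha}$ on the RKHS ball under Assumption 3, and Corollary 3.3 limits all such schemes at once.

Bach [2] and Rudi and Rosasco [10] fit coefficients jointly. In [2], error $O(\lambda)$ is reached with constant probability using $O(\mathcal N\ln\mathcal N)$ resampled features, where $\mathcal N=\operatorname{tr}(L_K(L_K+\lambda I)^{-1})$. Theorem 3.2 with $w=1/\lambda$ is the write-once counterpart. The effective dimension is replaced by $\mathcal D(L_K/\lambda)$, a population version of twice the information gain of [11].

Our decomposition is the standard completion of squares from linear-quadratic control, and we do not claim it as new. Arya, Chiu and Ranade [1] use weighted quadratic norms in this way to find the stabilizability threshold of a finite-dimensional system actuated along a uniformly random direction. Our results concern arbitrary laws in a Hilbert space. The equation in Lemma 5.1 is a regularized form of the scaling equations of Tyler [13] and Forster [5].

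Three limitations should be noted.

- Our algorithms know the horizon, and the empirical one uses the whole sample and exact expectations over $\mu$. They are more expensive than the algorithm of [7]. They show that irrevocable coefficients do not by themselves force its rate.
- The law in Theorem 3.2 comes from an existence argument.
- Corollary 3.3 concerns expected error, the criterion of [7]. It fails in general at a fixed confidence level, since uniform sampling finds $J$ prescribed eigenfunctions in $O(J\ln J)$ draws with high probability.

## 4 Error Decomposition

This section holds in any separable Hilbert space. Write $r_t=f-f_t$.

**Proposition 4.1.** *Every write-once algorithm satisfies, as an identity in $[0,\infty]$,*
$$\mathbb E\Big[\|r_{T+1}\|_\rho^2+\tau\sum_{t=1}^Ta_t^2\Big]=\langle f,P_Tf\rangle+\sum_{t=1}^T\mathbb E\big[q_{P_{T-t}}(v_t)(a_t-a_t^*)^2\big].$$
*Hence $\mathcal W_{T,\tau}(f)=\langle f,P_Tf\rangle$, and (2.1) attains this value.*

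*Proof.* For positive $P$, completing the square gives
$$\|r-a\phi_v\|_P^2+\tau a^2=\Big[\|r\|_P^2-\frac{\langle\phi_v,Pr\rangle^2}{q_P(v)}\Big]+q_P(v)\Big(a-\frac{\langle\phi_v,Pr\rangle}{q_P(v)}\Big)^2.$$
This also holds if $q_P(v)=0$, because then $\tau=0$ and $P\phi_v=0$. The bracket is the minimum over $a$, so
$$\|r\|_{\Phi_\tau(P)}^2=\mathbb E_v\min_a\big\{\|r-a\phi_v\|_P^2+\tau a^2\big\}.\tag{4.1}$$
In particular, every $P_t$ is positive. Since $r_t$ is independent of $v_t$,
$$\mathbb E\big[\|r_{t+1}\|_{P_{T-t}}^2+\tau a_t^2\big]=\mathbb E\|r_t\|_{P_{T-t+1}}^2+\mathbb E\big[q_{P_{T-t}}(v_t)(a_t-a_t^*)^2\big].$$
Substitute this identity successively for $t=T,\dots,1$. All terms are nonnegative, so no integrability is needed. ∎

For positive $P$ with a bounded inverse, define the trace-class operators
$$B_\tau(P)=\mathbb E_v\frac{\phi_v\otimes\phi_v}{q_P(v)},\qquad S_\tau(P)=P^{1/2}B_\tau(P)P^{1/2}.$$

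**Lemma 4.2.**

*a) The map $\Phi_\tau$ is monotone and concave, and $0\preceq\Phi_\tau(P)\preceq P$. Moreover, $\Phi_\tau(uP)\succeq u\Phi_\tau(P)$ for $u\in[0,1]$.*

*b) For every $f$, $\mathcal W_{T,\tau}(f)\downarrow\mathcal W_T(f)$ as $\tau\downarrow0$.*

*c) We have $\operatorname{tr}S_\tau(P)\le1$, with equality if $\tau=0$ and $\phi_v\ne0$ almost surely. For $h\in[0,1]$,*
$$(1-h)P+h\Phi_\tau(P)=P^{1/2}(I-hS_\tau(P))P^{1/2}\preceq(P^{-1}+hB_\tau(P))^{-1}.\tag{4.2}$$

*Proof.* The minimum in (4.1) is an infimum of nondecreasing affine functions of $P$. This gives monotonicity and concavity. The rest of a) follows from the choice $a=0$ and from $\Phi_\tau(0)=0$.

Part b) follows by induction on $T$ from (4.1) and dominated convergence, since a decreasing limit commutes with an infimum.

For c), the trace equals $\mathbb E_v[\langle\phi_v,P\phi_v\rangle/q_P(v)]$, and $I-hS\preceq(I+hS)^{-1}$ for every positive $S$. ∎

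## 5 Bounding Optimal Error from Below

By (4.2), one step multiplies the determinant of $P$ by $\det(I-S_\tau(P))$. This factor is at least about $1/e$ when $S_\tau(P)$ has small norm, but it can be arbitrarily small otherwise. We first construct a starting metric for which the norm is small.

**Lemma 5.1.** *Under Assumption 1, let $\tau,k>0$. There is a weight $w_0\le k/\tau$ such that $Q=(I+L_{w_0})^{-1}$ satisfies*
$$L_{w_0}=kB_\tau(Q),\qquad S_\tau(Q)\preceq I/k,\qquad \operatorname{tr}(I-Q)\le k.$$

*Proof.* Consider the map sending a weight $w$ to the weight
$$v\mapsto\frac k{\tau+\langle\phi_v,(I+L_w)^{-1}\phi_v\rangle}.$$
It preserves the pointwise order and takes values in $[0,k/\tau]$. Its iterates from zero therefore increase to a limit $w_0$. By dominated convergence, the associated operators converge in trace norm, so $w_0$ is a fixed point. This gives $L_{w_0}=kB_\tau(Q)$, and hence
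$$kS_\tau(Q)=Q^{1/2}L_{w_0}Q^{1/2}=I-Q.$$
The two bounds follow from this identity and Lemma 4.2 c). ∎

*Proof of Theorem 3.1.* Take $Q$ from Lemma 5.1. Put $Q_0=Q$, $Q_{t+1}=\Phi_\tau(Q_t)$ and $c=k/(k-1)$. Since $Q\preceq I$, monotonicity gives $Q_T\preceq P_T$.

By Lemma 5.1 and (4.2), $Q_1\succeq Q_0/c$. If $Q_{t+1}\succeq Q_t/c$, then Lemma 4.2 a) gives
$$Q_{t+2}\succeq\Phi_\tau(Q_t/c)\succeq Q_{t+1}/c.$$
This step uses that all features have the same law. It follows that every $Q_t$ is invertible, and that $S_t=S_\tau(Q_t)$ satisfies $S_t\preceq I/k$ and $\operatorname{tr}S_t\le1$.

Let $G_t=Q_t^{-1}$, so that $G_{t+1}=G_t^{1/2}(I-S_t)^{-1}G_t^{1/2}$. For $0\le x\le1/k$ we have $1+x\le(1-x)^{-1}\le1+cx$. Therefore
$$G_t+B_\tau(Q_t)\preceq G_{t+1}\preceq G_t+cB_\tau(Q_t),\qquad \ln\det G_{t+1}\le\ln\det G_t+c.\tag{5.1}$$
Define
$$w=c\Big(w_0+\sum_{t=0}^{T-1}\frac1{q_{Q_t}}\Big)\le\frac{2(k+T)}\tau.$$
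Summing the operator inequalities in (5.1) gives
$$I+L_w/c\preceq G_T\preceq I+L_w.\tag{5.2}$$
Thus $P_T\succeq Q_T\succeq(I+L_w)^{-1}$, which is the first claim.

To prove (3.1), write $G_T=G_0^{1/2}(I+F)G_0^{1/2}$. By (5.1), $F$ is positive and trace class, with $\mathcal D(F)\le cT$. Let $U$ be the spectral subspace of $Q$ for $[1/2,1]$, and denote compression to $U$ by a subscript. Since $\operatorname{tr}(I-Q)\le k$, the codimension of $U$ is at most $2k$. Since $\ln(1/x)\le2(1-x)$ on $[1/2,1]$, we also have $\ln\det(G_0)_U\le2k$.

The subspace $U$ is invariant under $G_0$, and compression does not increase eigenvalues. Hence
$$\ln\det(G_T)_U=\ln\det(G_0)_U+\mathcal D(F_U)\le2k+cT.$$
By (5.2) and the min-max principle, $\sigma_{i+2k}(L_w)/c\le\sigma_i((G_T-I)_U)$. Using $\ln(1+x)\le c\ln(1+x/c)$, we obtain
$$\sum_{i>2k}\ln(1+\sigma_i(L_w))\le c(2k+cT).$$
Finally, $c\le2$ and $c^2\le1+6/k$ for $k\ge2$. ∎

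## 6 Bounding Optimal Error from Above

Iterating (4.2) adds a weighted covariance to the inverse metric at each step. We choose the sampling probabilities so that the accumulated weights have prescribed proportions.

**Proposition 6.1.** *Let $A=\sum_{j=1}^Jb_j\phi_j\otimes\phi_j$, where $b_j>0$ and $\phi_j\ne0$. Let $\ell\ge1$ be an integer such that $h=e^{\mathcal D(A)/\ell}-1\le1$. There is a law on $\{\phi_1,\dots,\phi_J\}$ for which, with $\tau=0$,*
$$\Pr(\mathrm{Bin}(\ell,h)\le T)\,P_T\preceq(I+A)^{-1}\qquad\text{for all }T.$$

*Proof.* For a probability vector $p$, use the law assigning mass $p_j$ to $\phi_j$, and define
$$G_0=I,\qquad G_{i+1}=G_i+hB_0(G_i^{-1}).$$
Then
$$G_\ell=I+\sum_jp_jW_j(p)\,\phi_j\otimes\phi_j,\qquad W_j(p)=\sum_{i=0}^{\ell-1}\frac h{\langle\phi_j,G_i^{-1}\phi_j\rangle}.$$
Each $W_j$ is positive and continuous on the closed simplex. By Brouwer's theorem, the map
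$$p\mapsto\Big(\frac{b_j/W_j(p)}{\sum_{j'}b_{j'}/W_{j'}(p)}\Big)_{j=1}^J$$
has a fixed point. Use this $p$ from now on. Then $p_jW_j(p)=ub_j$ for a common $u>0$, so $G_\ell=I+uA$.

By Lemma 4.2 c),
$$\frac{\det G_{i+1}}{\det G_i}=\det\big(I+hS_0(G_i^{-1})\big)\ge1+h.$$
Thus $\mathcal D(uA)\ge\ell\ln(1+h)=\mathcal D(A)$, which forces $u\ge1$.

Let $N_i\sim\mathrm{Bin}(i,h)$. We claim that $G_i^{-1}\succeq\mathbb EP_{N_i}$. This holds for $i=0$. If it holds for $i$, then (4.2), monotonicity and concavity give
$$G_{i+1}^{-1}\succeq(1-h)G_i^{-1}+h\Phi_0(G_i^{-1})\succeq(1-h)\mathbb EP_{N_i}+h\,\mathbb EP_{N_i+1}=\mathbb EP_{N_{i+1}}.$$
Since the $P_t$ are positive and nonincreasing,
$$(I+A)^{-1}\succeq G_\ell^{-1}\succeq\Pr(N_\ell\le T)\,P_T.\qquad∎$$

*Proof of Theorem 3.2.* If $L_w=0$, take all coefficients equal to zero. Otherwise, apply the strong law of large numbers to $w(v)\phi_v\otimes\phi_v$ in the separable Banach space of trace-class operators. For every $\delta>0$, it gives a finite sum $A$ as in Proposition 6.1, built from the given features, within trace distance $\delta$ of $L_w$. Then
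$$(I+A)^{-1}\preceq(1+\delta)(I+L_w)^{-1},$$
and $\mathcal D(A)\to\mathcal D(L_w)$ as $\delta\to0$. For fixed $A$, the law $\mathrm{Bin}(\ell,h)$ tends to the Poisson law of mean $\mathcal D(A)$ as $\ell\to\infty$. Taking $\delta$ small and then $\ell$ large gives
$$\frac{1+\delta}{\Pr(\mathrm{Bin}(\ell,h)\le T)}\le C.$$
Propositions 6.1 and 4.1 now give the result. ∎

*Proof of Theorem 3.6.* Define
$$u_0=0,\qquad u_{t+1}=u_t+\frac1{\tau+c_\alpha(1+u_t)^{\alpha-1}}.$$
Assumption 3 gives $B_\tau((I+u_tL_K)^{-1})\succeq(u_{t+1}-u_t)L_K$. By (4.2) and monotonicity, $P_t\preceq(I+u_tL_K)^{-1}$ for all $t$. As $2\zeta\le1$,
$$\mathcal W_{T,\tau}(f_\rho)\le R^2\sup_{x\ge0}\frac{x^{2\zeta}}{1+u_Tx}\le R^2u_T^{-2\zeta}.$$
Since $u_{t+1}\le2(1+u_t)$, we have $(1+u_t)^{\alpha-1}\le2u^{\alpha-1}$ for $u\in(u_t,u_{t+1}]$. Therefore
$$T=\sum_{t<T}(u_{t+1}-u_t)\big(\tau+c_\alpha(1+u_t)^{\alpha-1}\big)\le\tau u_T+\frac{2c_\alpha}\alpha u_T^\alpha.$$
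One of the last two terms is at least $T/2$, which gives the required bound on $1/u_T$. ∎

## 7 Deriving Feature Counts and Total Error

### 7.1 Case 1: Optimized Feature Law

*Proof of Corollary 3.3.* Let $e_i$ be orthonormal eigenfunctions for the $\sigma_i$, and let $J=\#\{i:s_i>\epsilon\}$.

For the upper bound, draw $e_i$ with probability $p_i=\ln_+(s_i/\epsilon)/H(\epsilon)$. Give it the coefficient $\langle f,e_i\rangle$ on its first appearance and zero afterwards. For $T\ge H(\epsilon)$ and $f\in\mathcal B_{\zeta,R}$, the expected error is
$$\sum_i\langle f,e_i\rangle^2(1-p_i)^T\le\epsilon\sum_i\frac{\langle f,e_i\rangle^2}{s_i}\le\epsilon.$$

For the lower bound, take a law achieving error $\epsilon$ with $T$ features, and normalize it to satisfy Assumption 1. Let $i\le J$, and let $f$ be a unit vector in $\operatorname{span}(e_1,\dots,e_i)$. Then $\sqrt{s_i}f\in\mathcal B_{\zeta,R}$, so $\mathcal W_T(f)\le\epsilon/s_i$.

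Fix $\epsilon'>\epsilon$. Pointwise convergence of quadratic forms is uniform on a finite-dimensional sphere. By Lemma 4.2 b), there is therefore $\tau>0$ such that $\mathcal W_{T,\tau}(f)\le\epsilon'/s_i$ for all these $i$ and $f$. With $w$ from Theorem 3.1, the Cauchy-Schwarz inequality gives
$$\langle f,(I+L_w)f\rangle\ge\langle f,(I+L_w)^{-1}f\rangle^{-1}\ge s_i/\epsilon'.$$
By the min-max principle, $1+\sigma_i(L_w)\ge s_i/\epsilon'$ for $i\le J$. Insert this into (3.1) and let $\epsilon'\downarrow\epsilon$.

Finally, infinite rank implies $H(\epsilon)/\ln(1/\epsilon)\to\infty$. For fixed $k$, the first $2k$ terms of $H(\epsilon)$ are thus negligible. Let $\epsilon\to0$ and then $k\to\infty$. ∎

*Proof of Corollary 3.4.* Here $s_i=\sigma_i$. Write $\epsilon=e^{-u}$ and $J(y)=\#\{i:\sigma_i>e^{-y}\}\sim(y/c)^d$. Then
$$H(\epsilon)=\int_{-\infty}^uJ(y)\,dy\sim\frac{u^{d+1}}{(d+1)c^d}.\tag{7.1}$$
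By Corollary 3.3, every law needs at least $(1-o(1))H(\epsilon)$ features.

For the converse, take $w=2/\epsilon$. Splitting the eigenvalues at $\epsilon^2$ gives
$$D:=\mathcal D(L_w)\le H(\epsilon)+J(2u)\ln3+2\sum_i\sqrt{\sigma_i}=(1+o(1))H(\epsilon).$$
For $T\ge D+2\sqrt D$, Chebyshev's inequality permits $C=2$ in Theorem 3.2. On $\mathcal B_{1/2,1}$ we have $\langle f,(I+L_w)^{-1}f\rangle\le\epsilon/2$, so the error is at most $\epsilon$. Inverting (7.1) completes the proof. ∎

### 7.2 Case 2: Fixed Feature Law

*Proof of Theorem 3.5 a).* Apply Lemma 5.1 with $k=8m^2$, and put $A=L_{w_0}$. We show that
$$\mathcal W_T(f)\le\langle f,Qf\rangle\le2\,\mathcal R_{m,\tau}(f).$$

For the first inequality, let $P_t$ denote the iterates of $\Phi_0$, and put $u_1=\min\{1,\tau/(k\kappa^2)\}$. Since $B_0(I)\succeq L_K/\kappa^2\succeq u_1A$, inequality (4.2) gives $P_1\preceq(I+u_1A)^{-1}$. For $0<u\le1$ we have $(I+uA)^{-1}\preceq Q/u$, and hence
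$$B_0((I+uA)^{-1})\succeq uB_\tau(Q)=uA/k.$$
By (4.2) and monotonicity, $P_t\preceq(I+u_tA)^{-1}$, where $u_{t+1}=\min\{1,(1+1/k)u_t\}$. As $\ln(1+1/k)\ge1/(k+1)$, the hypothesis on $T$ gives $u_T=1$. Thus $P_T\preceq Q$.

For the second inequality, put $g=Q^{1/2}f$, and let $\mathbf e_j$ be the standard basis of $\mathbb R^m$. In $\mathcal L^2_\rho\oplus\mathbb R^m$, consider the unit vectors
$$U_j=\frac{(Q^{1/2}\phi_{v_j},\sqrt\tau\,\mathbf e_j)}{\sqrt{\tau+\langle\phi_{v_j},Q\phi_{v_j}\rangle}},\qquad j=1,\dots,m.$$
Since $Q\preceq I$, the minimum defining $\mathcal R_{m,\tau}(f)$ is at least the squared distance from $(g,0)$ to their span.

The first components $\xi_j$ of the $U_j$ are independent, with $\|\xi_j\|_\rho\le1$ and $\mathbb E\,\xi_j\otimes\xi_j=S_\tau(Q)\preceq I/k$. The Gram matrix $\Gamma$ of the $U_j$ therefore satisfies, in Frobenius norm,
$$\mathbb E\|\Gamma-I\|_F^2=\sum_{i\ne j}\mathbb E\langle\xi_i,\xi_j\rangle^2\le\frac{m(m-1)}k.$$
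By Markov's inequality, $\Gamma\succeq I/2$ except with probability at most $4m(m-1)/k$. When $\Gamma\succeq I/2$, the projection of $(g,0)$ onto the span has squared norm at most $2\sum_j\langle g,\xi_j\rangle^2$. Otherwise its squared norm is at most $\|g\|_\rho^2$. Its expected squared norm is thus at most
$$\frac{2m+4m(m-1)}k\|g\|_\rho^2\le\frac12\|g\|_\rho^2.$$
Hence $\mathcal R_{m,\tau}(f)\ge\frac12\langle f,Qf\rangle$. ∎

Part b) is proved in the appendix.

### 7.3 Case 3: Unknown Distribution

We use the following case of the matrix Chernoff bound [12, Theorem 1.1]. If $Z_1,\dots,Z_n$ are i.i.d. $p\times p$ matrices with $0\preceq Z_i\preceq bI$ and $\mathbb EZ_i=I$, then $\frac1n\sum_iZ_i\succeq I/2$ with probability at least $1-pe^{-n/(8b)}$.

*Proof of Theorem 3.7.* Put $r=f_\rho-f_{T+1}$ and $\xi_i=y_i-f_\rho(x_i)$. The rule attaining $\mathcal W_{T,\tau}(f_\rho)$ does not use the sample, so its expected empirical objective is $\mathcal E(f_\rho)+\mathcal W_{T,\tau}(f_\rho)$. Conditionally on the sample, the empirical rule does at least as well, by Proposition 4.1. Thus
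$$\mathbb E\big[\|\xi+r\|_n^2+\tau|a|^2\big]\le\mathbb E\|\xi\|_n^2+\mathcal W_{T,\tau}(f_\rho).$$

Let $\Pi$ be the orthogonal projection onto the span of the sample vectors of $f_\rho,\phi_{v_1},\dots,\phi_{v_T}$. The sample vector of $r$ lies in this span, so
$$\|\xi+r\|_n^2-\|\xi\|_n^2\ge\tfrac12\|r\|_n^2-2\|\Pi\xi\|_n^2.$$
Given the inputs and the features, the $\xi_i$ are independent and centered, with variances at most $M^2$. Hence $\mathbb E\|\Pi\xi\|_n^2\le M^2(T+1)/n$, and
$$\mathbb E\big[\tfrac12\|r\|_n^2+\tau|a|^2\big]\le\mathcal W_{T,\tau}(f_\rho)+\frac{2M^2(T+1)}n.\tag{7.2}$$

It remains to compare the empirical and population norms. Condition on the features, and define
$$\psi(x)=\Big(\frac{f_\rho(x)}M,\frac{\phi_{v_1}(x)}{\kappa\sqrt T},\dots,\frac{\phi_{v_T}(x)}{\kappa\sqrt T}\Big)^\top,\qquad \lambda=\frac{48\ln n}n\le1.$$
Then $|\psi|^2\le2$. Let $\Sigma$ and $\widehat\Sigma$ be the population and empirical means of $\psi\psi^\top$. The matrices
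$$Z_i=(\Sigma+\lambda I)^{-1/2}\big(\psi(x_i)\psi(x_i)^\top+\lambda I\big)(\Sigma+\lambda I)^{-1/2}$$
have mean $I$ and norm at most $3/\lambda$. The event $\Omega=\{\Sigma\preceq2\widehat\Sigma+\lambda I\}$ therefore fails with probability at most $(T+1)e^{-n\lambda/24}\le1/n$.

We have $r=\theta^\top\psi$ with $\theta=(M,-\kappa\sqrt T\,a)$, and $\lambda\kappa^2T=4\tau$. On $\Omega$, it follows that
$$\|r\|_\rho^2\le2\|r\|_n^2+4\tau|a|^2+\lambda M^2.$$
Combining this with (7.2) proves the theorem. ∎

## Appendix

*Proof of Theorem 3.5 b).* Let $J=\lfloor m(m-1)/64\rfloor$ and $\delta^2=8\tau$. For $m\ge12$ we have $J\ge2$ and
$$J-1\ge\frac J2\ge\frac{m(m-1)}{256}\ge\frac{m^2}{300}.$$
Choose orthonormal functions $e_0,\dots,e_J$. Let $f=e_0$, and let the feature be uniform on the $2J$ functions $e_j\pm\delta e_0$, $1\le j\le J$. Its squared norm is $1+8\tau\le2$.

Among $m$ draws, let $Z$ count the pairs with the same index $j$ and opposite signs. Their indicators are pairwise independent, each with mean $1/(2J)$. By Chebyshev's inequality,
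$$\Pr(Z=0)\le\frac1{\mathbb EZ}=\frac{4J}{m(m-1)}\le\frac1{16}.$$
Any such pair represents $e_0$ exactly with coefficients $\pm1/(2\delta)$, at a penalty of $\tau/(2\delta^2)=1/16$. If there is no such pair, zero coefficients cost $1$. Hence $\mathcal R_{m,\tau}(f)\le1/8$.

Now consider the iterates $P_t$ of $\Phi_0$. Averaging over the sign cancels the off-diagonal terms. On the span of $e_0,\dots,e_J$ we therefore have $P_t=\operatorname{diag}(b_t,c_t,\dots,c_t)$, where $b_0=c_0=1$ and
$$b_{t+1}=b_t-\frac{\delta^2b_t^2}{c_t+\delta^2b_t},\qquad c_{t+1}=c_t-\frac{c_t^2}{J(c_t+\delta^2b_t)}.$$
Since $0\le b_t\le1$, these give $c_t\ge(1-1/J)^t$ and $b_{t+1}\ge b_t-\delta^2/c_t$. Summing the geometric series,
$$\mathcal W_T(f)=b_T\ge1-\delta^2(J-1)e^{T/(J-1)}.$$
In the stated range of $T$, the exponential is at most $1/(m^2\tau)$. Therefore $\mathcal W_T(f)\ge1-8J/m^2\ge7/8$. ∎

## References

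[1] R. Arya, C.-Y. Chiu and G. Ranade. Stabilizability of vector systems with uniform actuation unpredictability. arXiv:2105.04652, 2021.

[2] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

[3] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.

[4] B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M.-F. Balcan and L. Song. Scalable kernel methods via doubly stochastic gradients. *NIPS*, 2014.

[5] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[6] M. Griebel and P. Oswald. Stochastic subspace correction in Hilbert space. *Constructive Approximation*, 48, 2018. arXiv:1712.02111.

[7] J. Lin and L. Rosasco. Generalization properties of doubly stochastic learning algorithms. *Journal of Complexity*, 47, 2018. arXiv:1707.00577.

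[8] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[9] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[10] A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NIPS*, 2017.

[11] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[13] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 1987.
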